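\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ba}{\operatorname{ba}}
\newcommand{\bacore}{\operatorname{ba-core}}
\newcommand{\adcore}{\operatorname{ad-core}}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{On Balanced Games with Infinitely Many Players:\\
Borel Games on a $\sigma$-Field Need No Lower Bound}
\author{Claude}
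\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study the core, taken in the space of bounded additive set functions, of
transferable utility games with infinitely many players. Bartl and Pint\'er
proved that a game on a field which is bounded below has a non-empty core if
and only if it is balanced. We show that on a $\sigma$-field, and more
generally on a field with the subsequential interpolation property, the
constant lower bound can be replaced by any real-valued function that is Borel
in the weak topology of coalitions. In particular, Borel games on these fields
need no boundedness assumption.

On an arbitrary field, we determine exactly which bounds on the losses of
coalitions, taken up to an additive constant, make balancedness sufficient. On
a field generated by an ideal of a $\sigma$-field, all balanced Borel games
have a non-empty core if and only if the field has the Nikodym property. We
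also treat two classes of games with restricted cooperation.
\end{abstract}

\noindent\textit{Keywords:} TU games with infinitely many players, core,
balancedness, unbounded games, Baire category, Nikodym property

\smallskip
\noindent\textit{2020 Mathematics Subject Classification:} 91A12, 91A07, 28A33

\smallskip
\noindent\textit{JEL Classification:} C71

\section{Introduction}

The core of a cooperative game collects the divisions of the total payoff to
which no coalition can object. For transferable utility (TU) games with
finitely many players, the Bondareva-Shapley Theorem
\citep{Bondareva1963,Shapley1967,Faigle1989} says that such a division exists
exactly when the game is balanced.

With infinitely many players, the divisions are usually modelled by bounded
additive set functions on a field of coalitions. \citet{Schmeidler1967} proved
the theorem in this setting for non-negative games; see also
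\citet{Kannai1969}. \citet{BartlPinter2023} extended it to games that are
bounded below. They also found a balanced game with an empty core on the field
of finite and cofinite sets. \citet{CornetPinter2026} derived the extension
anew from a theorem on asset pricing.

Games that are not bounded below have been handled by changing either the
condition or the core. \citet{BartlPinter2024} and
\citet[Theorem~8]{CornetPinter2027} characterize the non-emptiness of several
cores by stronger conditions, called $\kappa$-balancedness and asymptotic
balancedness. \citet[Theorem~21]{CornetPinter2027} also show that ordinary
balancedness suffices on a field if unbounded allocations are admitted. To
obtain a bounded allocation from ordinary balancedness, their Theorem~23 again
assumes that the game is bounded below.

In this paper we keep both the ordinary balancedness condition and the bounded
allocations. Our main contribution (Theorem~\ref{thm-main}) is that on a
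$\sigma$-field the lower bound can be any real-valued Borel function of the
coalition. Hence \emph{a Borel game on a $\sigma$-field has a non-empty core if
and only if it is balanced}, however large the losses of its coalitions are.
The Borel structure comes from the weak topology that the allocations induce on
the coalitions, and it includes all Borel functions of countably many bounded
additive set functions.

Two further results show how far one can go. Theorem~\ref{thm-exact}
describes, on every field, all the bounds on losses that can replace
boundedness below, when bounds are taken up to an additive constant.
Theorem~\ref{thm-fields} concerns the fields generated by an ideal of a
$\sigma$-field. Among these, the Bondareva-Shapley Theorem holds for all Borel
games exactly on the fields with the Nikodym property. This explains the
counterexample of \citet{BartlPinter2023}.

The proof of \citet{BartlPinter2023} starts from a bound on the norm of core
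allocations, which is read off from the lower bound of the game. No such bound
is at hand here, and we use Baire category instead. Deducing the regularity of
an additive function from its boundedness on a large set is a classical idea
of Ostrowski, Sierpi\'nski and Mehdi, see \citet{Kuczma2009}, and we use it in
the manner of \citet{Pettis1950}. \citet{Christensen1974} applied category
methods to additive set functions that are measurable in the product topology.
The weak topology is finer, and in general it is not metrizable. We deal with
it by passing to a still finer topology which satisfies the Baire Category
Theorem. This step is akin to the treatment of the weak Borel sets of
$\ell_\infty$ by \citet{Talagrand1978}.

The paper is organized as follows. Section~\ref{sec-prelim} fixes the setting,
and Section~\ref{sec-BS} states Theorems \ref{thm-main} and~\ref{thm-exact}.
Section~\ref{sec-notions} prepares the tools, and Section~\ref{sec-proof} gives
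the proofs, followed by examples and a corollary. Section~\ref{sec-fields}
examines the assumption on the field. Section~\ref{sec-restricted} deals with
restricted cooperation.

\section{Preliminaries of infinite TU games}\label{sec-prelim}

Let $N$ be a non-empty set of players and let $\A$ be a field of subsets
of~$N$, called coalitions. We write $S^c=N\setminus S$, and $\chi_S$ for the
characteristic function of~$S$. For $Z\in\A$, put
$\A|Z=\{S\in\A:S\subseteq Z\}$. A collection of coalitions is \emph{symmetric}
if it is closed under complementation.

A \emph{game} is a function $v\colon\A\to\R$ with $v(\emptyset)=0$. The
\emph{loss} of a coalition $S$ is $v^-(S)=\max\{-v(S),0\}$. Additive set
functions are always real-valued and finitely additive. The bounded ones form
the space $\ba(\A)$, and $|\mu|$ denotes the variation of~$\mu$. Put
\begin{align*}
\adcore(v)&=\{\,\mu \text{ additive on }\A:\ \mu(N)=v(N),\
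   \mu(S)\ge v(S)\text{ for all }S\in\A\,\},\\
\bacore(v)&=\adcore(v)\cap\ba(\A).
\end{align*}
The word \emph{core} always refers to $\bacore(v)$.

The \emph{weak topology} on $\A$ is the coarsest topology in which
$S\mapsto\mu(S)$ is continuous for every $\mu\in\ba(\A)$. Complementation is a
homeomorphism of this topology. Unless we say otherwise, the word \emph{Borel}
refers to the weak topology. The Borel games include
\begin{itemize}
\item the games $v(S)=f\bigl(\mu_1(S),\mu_2(S),\dots\bigr)$, where
$\mu_n\in\ba(\A)$ and $f\colon\R^{\N}\to\R$ is any Borel function with
$f(0)=0$;
\item the games that are Borel in the product topology of $\{0,1\}^N$, because
the Dirac measures belong to $\ba(\A)$;
\item the weakly upper or lower semicontinuous games, and the pointwise limits
of sequences of Borel games.
\end{itemize}

Following \citet{Freniche1984}, a field $\A$ has the \emph{subsequential
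interpolation property} (SIP) if, for all pairwise disjoint
$A_1,A_2,\ldots\in\A$ and every infinite $M\subseteq\N$, there are an infinite
$J\subseteq M$ and a $Y\in\A$ such that
\[
A_n\subseteq Y\quad\text{for } n\in J,\qquad
A_n\cap Y=\emptyset\quad\text{for } n\in\N\setminus J .
\]
Every $\sigma$-field has the SIP: take $J=M$ and $Y=\bigcup_{n\in M}A_n$. So
does the field of internal subsets of a hyperfinite player set in a countably
saturated model, by saturation.

\section{The Bondareva-Shapley Theorem}\label{sec-BS}

A game $v$ is \emph{balanced} if, for all coalitions $S_1,\dots,S_r$ and all
$\lambda_1,\dots,\lambda_r\ge0$,
\begin{equation}\label{eq-bal}
\sum_{p=1}^r\lambda_p\chi_{S_p}=\chi_N
\quad\Longrightarrow\quad
\sum_{p=1}^r\lambda_pv(S_p)\le v(N).
\end{equation}
The result that we improve is the following.

\begin{theorem}[\citealp{BartlPinter2023}]\label{thm-BP}
Let $v$ be a game on a field, and let $v$ be bounded below. Then
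$\bacore(v)\ne\emptyset$ if and only if $v$ is balanced.
\end{theorem}

Here is our main result.

\begin{theorem}[Bondareva-Shapley Theorem for unbounded games]\label{thm-main}
Let $v$ be a game on a field $\A$. Let $\U\subseteq\A$ be non-empty, weakly
open and symmetric, for instance $\U=\A$. Assume one of the following:
\begin{enumerate}
\item[\textup{(a)}] $v$ is bounded below on $\U$;
\item[\textup{(b)}] $\A$ is a $\sigma$-field, or more generally has the SIP,
and there is a Borel function $\ell\colon\A\to\R$ such that $v\ge\ell$ on $\U$.
\end{enumerate}
Then $\bacore(v)\ne\emptyset$ if and only if $v$ is balanced.
\end{theorem}

Case (a) contains Theorem~\ref{thm-BP}. It also covers, on any field, the games
that are weakly lower semicontinuous at $\emptyset$ and at~$N$. Case (b) is the
main one. With $\ell=v$, it covers every Borel game on a $\sigma$-field.

It is natural to ask next which bounds on the losses can serve on a given
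field, measurable or not. A \emph{representation} of a function
$f\colon N\to\R$ is an identity
\begin{equation}\label{eq-rep}
f=\sum_{p=1}^r\lambda_p\chi_{S_p}-t\chi_N ,
\end{equation}
where $r\ge0$, the $S_p$ are coalitions, $\lambda_p\ge0$ and $t\in\R$. We call
$v$ \emph{fractionally bounded below} if there is a constant $K$ such that,
for every $S\in\A$, the function $\chi_S$ has a representation with
\[
\sum_{p=1}^r\lambda_p\bigl(1+v^-(S_p)\bigr)\le K .
\]
A game that is bounded below has this property, as the representation
$\chi_S=\chi_S$ shows.

\begin{theorem}\label{thm-exact}
For a game $v$ on an arbitrary field $\A$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $v$ is fractionally bounded below;
\item[\textup{(ii)}] every balanced game $u$ on $\A$ that satisfies
$u^-\le v^-+c$ for some constant $c\ge0$ has a non-empty core.
\end{enumerate}
\end{theorem}

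In particular, the Bondareva-Shapley Theorem holds for fractionally bounded
below games. They form the largest class of games on $\A$ for which it holds
and which contains, along with a game $v$, every game whose losses exceed those
of $v$ by at most a constant.

\section{Several notions and tools}\label{sec-notions}

\subsection*{Additive allocations}

Let $\Lambda(\A)$ be the linear span of $\{\chi_S:S\in\A\}$. Additive set
functions correspond to linear functionals $L$ on $\Lambda(\A)$ through
$\mu(S)=L(\chi_S)$. Applying $L$ to the identity in \eqref{eq-bal} shows that
$v$ is balanced whenever $\adcore(v)\neq\emptyset$. So a game with a non-empty
core is always balanced.

If a game $v$ is itself additive, then $\adcore(v)=\{v\}$, as one sees from the
constraints for $S$ and $S^c$. Thus \emph{an additive game is balanced, and its
core is non-empty if and only if the game is bounded}.

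We state the first lemma so that it also serves in
Section~\ref{sec-restricted}. For games on a field, the existence of $\mu$ is
Theorem~21 of \citet{CornetPinter2027}.

\begin{lemma}\label{lem-HB}
Let $\emptyset,N\in\A'\subseteq\A$. Let $C$ be the cone of functions that have
a representation \eqref{eq-rep} with all $S_p\in\A'$, and assume that
$\chi_{S^c}\in C$ for every $S\in\A'$. Let $v\colon\A'\to\R$ satisfy
$v(\emptyset)=0$, and let \eqref{eq-bal} hold for coalitions from~$\A'$. For
$f\in C$, put
\[
\bar v(f)=\sup\Bigl\{\sum_{p}\lambda_pv(S_p)-t\,v(N)\Bigr\},
\]
the supremum being taken over these representations of~$f$. Then for every
$S_0\in\A'$ there is an additive $\mu$ on $\A$ with $\mu(N)=v(N)$, with
$\mu\ge v$ on $\A'$, and with $\mu(S_0)=\bar v(\chi_{S_0})$.
\end{lemma}

\begin{proof}
The cone $C$ is a linear subspace, since $-\chi_S=\chi_{S^c}-\chi_N$. In a
representation of $0$ we have $t\ge0$. If $t>0$, then \eqref{eq-bal} gives
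$\sum_p\lambda_pv(S_p)\le t\,v(N)$. If $t=0$, then each $S_p$ with
$\lambda_p>0$ is empty. Hence $\bar v(0)=0$. The function
$\bar v\colon C\to(-\infty,\infty]$ is superadditive and positively
homogeneous. It is finite because $\bar v(f)+\bar v(-f)\le0$.

By the Hahn-Banach Theorem there is a linear functional $L\ge\bar v$ on $C$
with $L(\chi_{S_0})=\bar v(\chi_{S_0})$. Extend it linearly to $\Lambda(\A)$
and put $\mu(S)=L(\chi_S)$. Then $\mu(S)\ge\bar v(\chi_S)\ge v(S)$ for
$S\in\A'$, and $-\mu(N)\ge\bar v(-\chi_N)\ge-v(N)$.
\end{proof}

\begin{lemma}\label{lem-compact}
Let $v$ be a game on a field $\A$. Then $P=\adcore(v)$ is compact in the
topology of pointwise convergence. If $P\subseteq\ba(\A)$, then there is a $K$
such that $|\mu(S)|\le K$ for all $\mu\in P$ and $S\in\A$.
\end{lemma}

\begin{proof}
The set $P$ is closed and convex, and $v(S)\le\mu(S)\le v(N)-v(S^c)$ for
$\mu\in P$. So $P$ is compact. Let $\emptyset\ne P\subseteq\ba(\A)$. The closed
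sets $P_m=\{\mu\in P:\sup_S|\mu(S)|\le m\}$ cover~$P$. By the Baire Category
Theorem, some $P_m$ contains a basic neighborhood in $P$ of a point~$\mu_0$.
This neighborhood involves finitely many coalitions, and $P$ is pointwise
bounded. Hence there is a $\theta\in(0,1]$ such that
$(1-\theta)\mu_0+\theta\mu\in P_m$ for all $\mu\in P$. Take $K=2m/\theta$.
\end{proof}

\subsection*{The topology of an ultrafilter}

A topological space is a \emph{Baire space} if every countable intersection of
dense open sets is dense; equivalently, no non-empty open set is meager. A set
has the \emph{Baire property} if it differs from an open set by a meager set.
In every topological space, the sets with the Baire property form a
$\sigma$-field that contains the Borel sets and is closed under the Suslin
operation \citep[8.22 and 29.14]{Kechris1995}.

We call a collection of coalitions \emph{Suslin} if it is obtained from Borel
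collections by the Suslin operation. Borel collections are Suslin, and the
extra generality is used only in Section~\ref{sec-restricted}.

The field $\A$ is an abelian group under the symmetric difference $\sd$. Fix
an ultrafilter $\F$ of~$\A$. For $D\in\F$ and $X\in\A$, put
\[
H(D)=\{\,T\in\A|D:\ T\notin\F\,\},\qquad
[X;D]=\{\,X\sd T:\ T\in H(D)\,\}.
\]
Each $H(D)$ is a subgroup, and $H(D\cap D')=H(D)\cap H(D')$. Therefore the
cosets $[X;D]$ form a base of a topology $\tau_\F$ on~$\A$. For fixed $X$, they
form a neighborhood base at~$X$. The translations $Y\mapsto Y\sd X$ are
homeomorphisms of~$\tau_\F$.

\begin{lemma}\label{lem-finer}
The topology $\tau_\F$ is finer than the weak topology. Consequently, every
Suslin collection has the Baire property in~$\tau_\F$.
\end{lemma}

\begin{proof}
Let $\mu\in\ba(\A)$ and $\varepsilon>0$. Choose $D\in\F$ with
$|\mu|(D)<\inf_{D'\in\F}|\mu|(D')+\varepsilon$. If $T\in H(D)$, then
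$D\setminus T\in\F$. So, for every $X\in\A$,
\[
|\mu(X\sd T)-\mu(X)|\le|\mu|(T)=|\mu|(D)-|\mu|(D\setminus T)<\varepsilon .
\]
Thus $\mu$ is $\tau_\F$-continuous.
\end{proof}

\begin{lemma}\label{lem-Baire}
If $\A|Z$ has the SIP for some $Z\in\F$, then $(\A,\tau_\F)$ is a Baire space.
\end{lemma}

\begin{proof}
Let $\G_1\supseteq\G_2\supseteq\cdots$ be dense open sets. We show that their
intersection meets a given basic set $[X;D_0]$. After a translation, and after
shrinking $D_0$, we may assume that $X=\emptyset$ and $D_0\subseteq Z$.

We construct sets $D_0\supseteq D_1\supseteq\cdots$ in $\F$ and coalitions
$A_m\subseteq D_{m-1}\setminus D_m$ such that, with $A_I=\bigcup_{k\in I}A_k$,
\begin{equation}\label{eq-fusion}
[A_I\cup A_m;D_m]\subseteq\G_m
\qquad\text{for all } I\subseteq\{1,\dots,m-1\}.
\end{equation}
At step $m$, consider
\[
\G=\bigl\{\,Y\in\A:\ Y\sd A_I\in\G_m
   \text{ for all } I\subseteq\{1,\dots,m-1\}\,\bigr\}.
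\]
This is a finite intersection of translates of $\G_m$, so it is dense and
open. Pick $A_m\in\G\cap H(D_{m-1})$, and then $D_m\in\F$ with
$[A_m;D_m]\subseteq\G$. Since $A_m\notin\F$, we can shrink $D_m$ so that
$D_m\subseteq D_{m-1}\setminus A_m$. The set $A_m$ is disjoint from each
$A_I$, so \eqref{eq-fusion} holds.

Put $R_m=D_{m-1}\setminus(D_m\cup A_m)$. The sets $A_1,R_1,A_2,R_2,\dots$ are
pairwise disjoint members of $\A|Z$. By the SIP, there are an infinite set $J$
of even numbers and a $Y\in\A|Z$ that contains $A_m$ for $m\in J$ and is
disjoint from all the other $A_m$ and from all the~$R_m$. In the same way we
get an infinite set $J'$ of odd numbers and a set~$Y'$. These properties are
kept if we replace $Y$ by $Y\cap D_0$ and $Y'$ by $(Y'\cap D_0)\setminus Y$.
Now $Y$ and $Y'$ are disjoint, so one of them is not in~$\F$. Suppose it
is~$Y$; the other case is identical. Then $Y\in H(D_0)$.

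Let $m\in J$ and $I=J\cap\{1,\dots,m-1\}$. Since
$D_0\setminus D_m=\bigcup_{k\le m}(A_k\cup R_k)$, we have
$Y\setminus D_m=A_I\cup A_m$. Moreover $Y\cap D_m\in H(D_m)$. So
\eqref{eq-fusion} gives $Y\in\G_m$. As $J$ is infinite and the $\G_m$ decrease,
$Y$ belongs to all of them.
\end{proof}

\section{Proofs of Theorems \ref{thm-main} and \ref{thm-exact}}\label{sec-proof}

Lemma~\ref{lem-HB} supplies an additive allocation. The next proposition will
show that this allocation is bounded. It assumes no measurability of $\mu$
itself.

\begin{proposition}\label{prop-auto}
Let $\mu$ be additive on a field $\A$, and let $Z\in\A$. Suppose that $\mu$ is
bounded on each of the collections $\E_1,\E_2,\ldots\subseteq\A$, and assume
one of the following:
\begin{enumerate}
\item[\textup{(a)}] some $\E_m$ contains a non-empty weakly open collection;
\item[\textup{(b)}] $\A|Z$ has the SIP, every $\E_m$ is Suslin, and
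$\bigcup_m\E_m$ contains a non-empty weakly open collection.
\end{enumerate}
Then $\mu$ is bounded on $\A|Z$.
\end{proposition}

\begin{proof}
The coalitions $S$ such that $\mu$ is bounded on $\A|S$ form an ideal
$\mathcal J$ of~$\A$. Suppose that $Z\notin\mathcal J$. Then there is an
ultrafilter $\F$ with $Z\in\F$ and $\F\cap\mathcal J=\emptyset$. We work in the
topology~$\tau_\F$.

In case (a), Lemma~\ref{lem-finer} shows that some $\E=\E_m$ contains a basic
set $[X_0;D]$. In case (b), the space is Baire by Lemma~\ref{lem-Baire}, and
$\bigcup_m\E_m$ has non-empty interior by Lemma~\ref{lem-finer}. Hence some
$\E=\E_m$ is non-meager. As $\E$ has the Baire property, $[X_0;D]\setminus\E$
is meager for some basic set $[X_0;D]$. In both cases let
$B=\sup_{X\in\E}|\mu(X)|$, which is finite.

Fix $T\in H(D)$. Then $D\setminus T\in\F$, so
\[
\mathcal W=[X_0\setminus T;\,D\setminus T]
\]
is a non-empty open set. Each $X\in\mathcal W$ is disjoint from~$T$. It has the
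form $X_0\sd(X_0\cap T)\sd T'$ with $T'\in H(D)$. Since $H(D)$ is a group
containing $X_0\cap T$ and $T$, both $X$ and $X\sd T=X\cup T$ lie in $[X_0;D]$.

Therefore the set of those $X\in\mathcal W$ for which $X\notin\E$ or
$X\sd T\notin\E$ is empty in case (a) and meager in case~(b). In either case
there is an $X\in\mathcal W$ with $X\in\E$ and $X\cup T\in\E$. It follows that
\[
|\mu(T)|=|\mu(X\cup T)-\mu(X)|\le 2B .
\]

This holds for all $T\in H(D)$. If $T\in\A|D$ is not in $H(D)$, then
$D\setminus T\in H(D)$, so $|\mu(T)|\le|\mu(D)|+2B$. Thus $D\in\mathcal J$,
which contradicts $D\in\F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Only the ``if'' part needs a proof. Let $v$ be balanced. Lemma~\ref{lem-HB}
with $\A'=\A$ gives a $\mu\in\adcore(v)$. In case (a), let $\ell$ be a constant
lower bound of $v$ on~$\U$. In both cases put
\begin{equation}\label{eq-Em}
\E_m=\{\,X\in\U:\ \ell(X)\ge-m\ \text{ and }\ \ell(X^c)\ge-m\,\}.
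\end{equation}
These collections are Borel, and their union is~$\U$. In case (a) we have
$\E_m=\U$ for large~$m$. Since $\U$ is symmetric, every $X\in\E_m$ satisfies
\[
-m\le\mu(X)=v(N)-\mu(X^c)\le v(N)+m .
\]
Proposition~\ref{prop-auto} with $Z=N$ shows that $\mu$ is bounded. Hence
$\mu\in\bacore(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exact}]
(i)$\Rightarrow$(ii). Let $u$ be balanced with $u^-\le v^-+c$. By
Lemma~\ref{lem-HB}, the set $\adcore(u)$ is non-empty. Let $\mu$ be any of its
elements. Given $S\in\A$, take a representation of $\chi_S$ with
$\sum_p\lambda_p(1+v^-(S_p))\le K$. Evaluating it at one player gives
$-1\le t\le K$. Hence
\[
\mu(S)=\sum_p\lambda_p\mu(S_p)-t\,u(N)\ge-(1+c)K-(K+1)|u(N)| .
\]
So $\mu$ is bounded below. It is bounded above too, as $\mu(S)=u(N)-\mu(S^c)$.

(ii)$\Rightarrow$(i). Define a game $w$ by $w(\emptyset)=w(N)=0$ and
$w(S)=-1-v^-(S)$ for all other~$S$. It is balanced because $0\in\adcore(w)$.
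Each $\mu\in\adcore(w)$ is an additive, hence balanced, game with
$\mu^-\le v^-+1$. By (ii) its core is non-empty, so $\mu$ is bounded.
Lemma~\ref{lem-compact} now gives a $K$ with $\mu(S)\ge-K$ for all
$\mu\in\adcore(w)$ and $S\in\A$.

By Lemma~\ref{lem-HB}, we get $\bar w(\chi_S)\ge-K$ for every $S\in\A$. So
$\chi_S$ has a representation with $\sum_p\lambda_pw(S_p)\ge-K-1$. Delete the
terms with $S_p=\emptyset$, and absorb those with $S_p=N$ into $t\chi_N$. The
resulting representation satisfies $\sum_p\lambda_p(1+v^-(S_p))\le K+1$.
\end{proof}

The first example shows that case (b) of Theorem~\ref{thm-main} reaches games
that are not even locally bounded below. The second shows that the assumption
on the game cannot simply be omitted.

\begin{example}
Let $\A$ be the Borel $\sigma$-field of $N=[0,1]$, and let $\lambda$ be
Lebesgue measure. Theorem~\ref{thm-main}(b) applies to every game $v=u-c$,
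where the revenue $u$ is any bounded game and the cost $c$ is any Borel game.
For instance, let $c(S)=q$ if $\lambda(S)$ is a rational number in $(0,1)$ with
lowest denominator~$q$, and let $c(S)=0$ otherwise.

This $v$ is unbounded below on every weak neighborhood of every coalition~$X$.
Indeed, given $\mu_1,\dots,\mu_k\in\ba(\A)$ and $\varepsilon>0$, a partition of
$N$ into sufficiently many equal intervals contains an interval $I$ with
$\sum_j|\mu_j|(I)<\varepsilon$. The coalitions $S$ with $S\sd X\subseteq I$
satisfy $|\mu_j(S)-\mu_j(X)|<\varepsilon$ for all~$j$, and their Lebesgue
measures fill an interval of positive length.
\end{example}

\begin{example}\label{ex-Hamel}
Let $\A$ be any infinite field, and choose pairwise disjoint non-empty
coalitions $A_1,A_2,\dots$ The functions $\chi_N,\chi_{A_1},\chi_{A_2},\dots$
are linearly independent. Extending them to a Hamel basis of $\Lambda(\A)$, we
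obtain an additive game $v$ with $v(N)=0$ and $v(A_n)=n$. This game is balanced
and has an empty core.
\end{example}

Finally, the cores in Theorems \ref{thm-main} and~\ref{thm-exact} turn out to
be cores of games that are bounded below.

\begin{corollary}
Every game that satisfies the assumptions of Theorem~\ref{thm-main} is
fractionally bounded below. If a game $v$ is fractionally bounded below, then
$\bacore(v)=\adcore(v)$. This set is compact in the topology of pointwise
convergence, and it is the core of the game $\max\{v,-M\}$ for all
large~$M$.
\end{corollary}

\begin{proof}
Let $v$ satisfy the assumptions of Theorem~\ref{thm-main}, with $\ell$ constant
in case~(a). A game $u$ with $u^-\le v^-+c$ satisfies them too, with the lower
bound $\min\{\ell,0\}-c$. So condition (ii) of Theorem~\ref{thm-exact} holds,
and hence so does~(i).

If (i) holds, the proof of (i)$\Rightarrow$(ii) shows that every element of
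$\adcore(v)$ is bounded. It remains to apply Lemma~\ref{lem-compact} and take
$M\ge\max\{K,|v(N)|\}$, with the constant $K$ of that lemma.
\end{proof}

\section{The role of the field of coalitions}\label{sec-fields}

The field of finite and cofinite subsets of $\N$ is countable, so every game on
it is Borel. The counterexample of \citet{BartlPinter2023} therefore shows that
Theorem~\ref{thm-main}(b) needs some assumption on the field.

A field $\A$ has the \emph{Nikodym property} if every pointwise bounded
sequence $(\rho_k)$ in $\ba(\A)$ satisfies
$\sup_k\sup_{S\in\A}|\rho_k(S)|<\infty$; see \citet{Schachermayer1982}. The
Nikodym Boundedness Theorem states that every $\sigma$-field has this property
\citep[Section~I.3]{DiestelUhl1977}.

\begin{theorem}\label{thm-fields}
Let $\I$ be a proper ideal of a $\sigma$-field over $N$, and let
$\A=\{S:S\in\I\text{ or }S^c\in\I\}$. The following are equivalent:
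\begin{enumerate}
\item[\textup{(i)}] every balanced Borel game on $\A$ has a non-empty core;
\item[\textup{(ii)}] $\A$ has the Nikodym property;
\item[\textup{(iii)}] every additive function $\nu\colon\I\to[0,\infty)$ is
bounded.
\end{enumerate}
The implication \textup{(i)}$\Rightarrow$\textup{(ii)} holds for every field.
\end{theorem}

The link between (ii) and (iii) belongs to the known theory of ideals with the
Nikodym property; compare \citet{DrewnowskiPaul2000} and \citet{ADL2009}. Our
addition is condition~(i).

\begin{proof}
(i)$\Rightarrow$(ii). Let $\A$ be any field, and let $(\rho_k)$ be a sequence
in $\ba(\A)$ that is pointwise bounded but not uniformly bounded. The vectors
$(\rho_k(S))_k$, for $S\in\A$, form an unbounded subset of
$\ell_\infty=\ell_1^*$. By the Banach-Steinhaus Theorem, there is a
$(c_k)\in\ell_1$ such that $v=\sum_kc_k\rho_k$ is unbounded on~$\A$. The game
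$v$ is additive, so it is balanced and has an empty core. It is Borel, being a
pointwise limit of weakly continuous functions.

(ii)$\Rightarrow$(iii). Let $\delta\in\ba(\A)$ be $0$ on $\I$ and $1$
elsewhere. Suppose that $Z_k\in\I$ and $\nu(Z_k)\to\infty$. Put
\[
\rho_k(S)=\nu(S\cap Z_k)-\nu(Z_k)\,\delta(S).
\]
Then $\rho_k\in\ba(\A)$ and $\rho_k(N)=0$. For $S\in\I$ we have
$|\rho_k(S^c)|=|\rho_k(S)|\le\nu(S)$, so the sequence is pointwise bounded.
But $\rho_k(Z_k)=\nu(Z_k)\to\infty$, contrary to~(ii).

(iii)$\Rightarrow$(i). Let $v$ be a balanced Borel game, and take
$\mu\in\adcore(v)$ by Lemma~\ref{lem-HB}. As before, $\mu$ is bounded on each
of the collections \eqref{eq-Em} with $\U=\A$ and $\ell=v$. For $Z\in\I$, the
field $\A|Z$ is a $\sigma$-field over~$Z$. By Proposition~\ref{prop-auto}(b),
$\mu$ is bounded on $\A|Z$, so $|\mu|(Z)<\infty$. The variation $|\mu|$ is
additive, hence bounded on $\I$ by~(iii). Passing to complements, we see that
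$\mu$ is bounded on~$\A$.
\end{proof}

\begin{example}\label{ex-density}
Let $N=\N$. Condition (iii) fails for the ideal of finite sets, and for the
ideal of the sets $S$ with $\sum_{n\in S}1/n<\infty$. It holds for the ideal
$\Z$ of sets of asymptotic density zero. So the Bondareva-Shapley Theorem holds
for all Borel games on the field of sets of density $0$ or~$1$.

To verify (iii), we recall a standard argument (see \citealp{ADL2009}, for its
history). It shows that \emph{every monotone subadditive
$\varphi\colon\Z\to[0,\infty)$ is bounded}. Suppose not. By subadditivity there
are residue classes $R_1\supseteq R_2\supseteq\cdots$, with $R_k$ a class
modulo $2^k$, such that $\varphi$ is unbounded on the members of $\Z$ contained
in~$R_k$. Choose such a member $Z_k$ with $\varphi(Z_k)\ge k$. The set
$Z=\bigcup_kZ_k$ is contained in $Z_1\cup\dots\cup Z_{k-1}\cup R_k$ for
every~$k$, so $Z\in\Z$. But $\varphi(Z)\ge k$ for all $k$, a contradiction.
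\end{example}

Under the Continuum Hypothesis, the Nikodym property is not sufficient for
general fields. So it cannot then replace the SIP in
Theorem~\ref{thm-main}(b). No other result of the paper uses this hypothesis.

\begin{proposition}\label{prop-CH}
Assume the Continuum Hypothesis. Then there is a field with the Nikodym
property that carries a balanced Borel game with an empty core.
\end{proposition}

\begin{proof}
By Example~\ref{ex-Hamel}, there is an unbounded additive $\mu$ on
$\mathcal P(\N)$ with $\mu(\N)=0$. Let $\mathcal B_n$ be the Borel
$\sigma$-field of $[-n,n]$. For a Borel set $F\subseteq[-n,n]$, let $a_+(F)$
and $a_-(F)$ be the Lebesgue measures of $F\cap[0,n]$ and $F\cap[-n,0)$. Put
$\nu=a_+-a_-$.

\emph{Step 1.} We construct maps $h_n\colon\mathcal P(\N)\to\mathcal B_n$ such
that:
\begin{enumerate}
\item[($\alpha$)] for each finite subfield $\C$ and all large $n$, the
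restriction of $h_n$ to $\C$ is a Boolean homomorphism and $\nu\circ h_n=\mu$
on~$\C$;
\item[($\beta$)] for each $S\ne\emptyset$, both $a_+(h_n(S))$ and
$a_-(h_n(S))$ tend to infinity.
\end{enumerate}
By the Continuum Hypothesis, $\mathcal P(\N)$ is the union of a chain of
countable subfields of length~$\omega_1$, where one set is adjoined at each
successor stage and unions are taken at limit stages. Start from
$\{\emptyset,\N\}$, with $h_n(\emptyset)=\emptyset$ and $h_n(\N)=[-n,n]$.
Conditions ($\alpha$) and ($\beta$) pass to unions of chains. So it suffices to
extend the $h_n$ from a countable field $\C_\infty$ to the field generated by
$\C_\infty$ and one set~$E$.

Write $\C_\infty$ as an increasing union of finite fields $\C_k$, and let
$\C_k'$ be generated by $\C_k$ and~$E$. Choose $n_1<n_2<\cdots$ such that, for
$n\ge n_k$, the conclusion of ($\alpha$) holds on $\C_k$ and
\[
a_\pm(h_n(Q))\ge2k+|\mu(Q\cap E)|
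\qquad\text{for every atom $Q$ of $\C_k$.}
\]
For $n_k\le n<n_{k+1}$, extend $h_n$ from $\C_k$ to a homomorphism $g_n$ on
$\C_k'$ as follows. If $E$ splits the atom $Q$, choose a Borel set
$g_n(Q\cap E)\subseteq h_n(Q)$ with
\[
a_\pm\bigl(g_n(Q\cap E)\bigr)=k+\max\{\pm\mu(Q\cap E),0\},
\]
and let $g_n(Q\setminus E)$ be the rest of $h_n(Q)$. Then $\nu\circ g_n=\mu$ on
$\C_k'$, and $a_\pm(g_n(S))\ge k$ for every non-empty $S\in\C_k'$.

For a set $S$ of the new field that is not in $\C_\infty$, put $h_n(S)=g_n(S)$
when this is defined, and $h_n(S)=\emptyset$ otherwise. Each set $S$ of the new
field satisfies $h_n(S)=g_n(S)$ for all large~$n$. Hence ($\alpha$) and
($\beta$) hold on the new field.

\emph{Step 2.} Let $N$ be the disjoint union of the intervals $[-n,n]$, and
write its subsets as sequences $X=(X_n)$. Let $\A$ consist of those
$X\in\prod_n\mathcal B_n$ for which there is an $S\subseteq\N$ with
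\[
\{\,n:\ X_n\ne h_n(S)\,\}\in\Z .
\]
By ($\alpha$) and ($\beta$), distinct sets have distinct images under $h_n$ for
large~$n$. So $S$ is unique, and we denote it by $\pi(X)$. By ($\alpha$), $\A$
is a field and $\pi$ is a homomorphism of $\A$ onto $\mathcal P(\N)$.

The game $v=\mu\circ\pi$ is additive and unbounded. So it is balanced and has
an empty core. Each map $X\mapsto\nu(X_j)$ belongs to $\ba(\A)$, and
$\nu(X_j)=v(X)$ for all $j$ outside a set of density zero. Therefore
\[
\arctan v(X)=\lim_{n\to\infty}\frac1n\sum_{j=1}^n\arctan\nu(X_j),
\]
which shows that $v$ is Borel.

\emph{Step 3.} We check the Nikodym property. Let $(\rho_k)$ be pointwise
bounded in $\ba(\A)$. For $Z\in\Z$, let $N_Z\in\A$ be the union of the
intervals with index in~$Z$. The field $\A|N_Z$ is a $\sigma$-field. By the
Nikodym Boundedness Theorem, $\varphi(Z)=\sup_k|\rho_k|(N_Z)$ is finite. The
function $\varphi$ is monotone and subadditive, so it is bounded by some $B$,
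by Example~\ref{ex-density}.

Direct $\Z$ by inclusion and put
$\rho_k'(X)=\lim_{Z\in\Z}\rho_k(X\cap N_Z)$. The limit exists by the Jordan
decomposition of~$\rho_k$. Each $\rho_k'$ is additive, and $|\rho'_k(X)|\le B$.
The kernel of $\pi$ is $\bigcup_{Z\in\Z}\A|N_Z$, and $\rho_k-\rho_k'$ vanishes
on it. Hence $\rho_k-\rho_k'=\sigma_k\circ\pi$ for a pointwise bounded sequence
$(\sigma_k)$ in $\ba(\mathcal P(\N))$. By the Nikodym Boundedness Theorem,
$(\sigma_k)$ is uniformly bounded. So $(\rho_k)$ is uniformly bounded as well.
\end{proof}

We do not know whether the Continuum Hypothesis can be avoided here. Nor do we
have an intrinsic description of all the fields that satisfy condition (i) of
Theorem~\ref{thm-fields}.

\section{Games with restricted cooperation}\label{sec-restricted}

Now let $\A'$ be any collection of feasible coalitions with
$\emptyset,N\in\A'$, and let $v\colon\A'\to\R$ satisfy $v(\emptyset)=0$. The
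core $\bacore(v)$ consists of the bounded additive $\mu$ on the field generated
by $\A'$ such that $\mu(N)=v(N)$ and $\mu\ge v$ on~$\A'$. The game is balanced
if \eqref{eq-bal} holds for feasible coalitions.

In this setting, the criterion of \citet{BartlPinter2023} asks for an extension
of $v$ to the generated field that is both balanced and bounded below. In the
two cases below, the balancedness of $v$ itself is enough, and $v$ need not be
bounded below.

\begin{theorem}\label{thm-restricted}
Let $v$ be a game on $\A'$, and assume one of the following:
\begin{enumerate}
\item[\textup{(1)}] $\A'$ is a symmetric subcollection of a field $\A$, and
condition \textup{(a)} or \textup{(b)} of Theorem~\ref{thm-main} holds for some
non-empty symmetric $\U\subseteq\A'$ that is weakly open in~$\A$;
\item[\textup{(2)}] $N=\N$, both $\A'$ and $v$ are Borel in the product
topology of $\{0,1\}^{\N}$, and for every $S\subseteq\N$ the function $\chi_S$
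has a representation \eqref{eq-rep} by feasible coalitions.
\end{enumerate}
Then $\bacore(v)\ne\emptyset$ if and only if $v$ is balanced.
\end{theorem}

\begin{proof}
As before, only the ``if'' part needs a proof. In case (2), put
$\A=\mathcal P(\N)$. In both cases Lemma~\ref{lem-HB} applies, and it gives an
additive $\mu$ on $\A$ with $\mu(N)=v(N)$ and $\mu\ge v$ on~$\A'$. It suffices
to show that $\mu$ is bounded, for its restriction to the field generated by
$\A'$ then lies in the core.

In case (1), the proof of Theorem~\ref{thm-main} shows this, since it uses the
inequality $\mu\ge v$ only on~$\U$.

In case (2), let $\G_m$ be the collection of those $S$ for which $\chi_S$ has a
representation with $r=m$, with all $S_p\in\A'$, and with
\[
\sum_{p=1}^m\lambda_pv(S_p)-t\,v(N)\ge-m .
\]
Then $\mu\ge-m$ on $\G_m$. A representation can be padded with empty
coalitions, so the $\G_m$ increase and cover $\mathcal P(\N)$. Hence the
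collections $\E_m=\{S:S\in\G_m\text{ and }S^c\in\G_m\}$ cover
$\mathcal P(\N)$, and $\mu$ is bounded on each of them.

The tuples $(S,S_1,\dots,S_m,\lambda_1,\dots,\lambda_m,t)$ in the definition of
$\G_m$ form a Borel subset of the Polish space
$(\{0,1\}^{\N})^{m+1}\times\R^{m+1}$. Its projection $\G_m$ is therefore
analytic, and so is~$\E_m$. An analytic subset of a Polish space is obtained
from closed sets by the Suslin operation \citep[25.7]{Kechris1995}. Closed
subsets of $\{0,1\}^{\N}$ are weakly closed, so each $\E_m$ is Suslin.
Proposition~\ref{prop-auto}(b) with $Z=N$ shows that $\mu$ is bounded.
\end{proof}

\begin{example}
Let $\A$ be the Borel $\sigma$-field of $[0,1]$. Let $\A'$ consist of
$\emptyset$, $N$ and the coalitions with Lebesgue measure strictly between
$0.49$ and $0.51$. Case (1) applies to the restriction to $\A'$ of every Borel
game on~$\A$.

Next, let $\A'$ consist of $\emptyset$ and the subsets of $\N$ with upper
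density~$1$. This collection is not symmetric. Fix a set $Q$ such that both $Q$
and $Q^c$ have upper density~$1$. Then
$\chi_S=\chi_{S\cup Q}+\chi_{S\cup Q^c}-\chi_N$ for every~$S$. So case (2)
applies to every game on $\A'$ that is Borel in the product topology.

Some assumption on the supply of feasible coalitions is needed. Let $\A'$
consist of $\emptyset$, $\N$, the singletons and their complements. Put
$v(\N)=0$, $v(\{i\})=1$ and $v(\{i\}^c)=-1$. This game is bounded, and it is
balanced because it is a restriction of the additive game in
\citet[Example~5]{CornetPinter2026}. Its core is empty, since a core allocation
would give at least $n$ to the coalition $\{1,\dots,n\}$ for every~$n$.
\end{example}

\end{document}
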